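# On the approximability of inducing categorical and quantitative association rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Association rules are ranked by quality indices, and a basic mining task is to find a rule with at least $k$ conditions whose index is high. Angiulli, Ianni and Palopoli proved this task NP-complete for support, gain and laplace, and also for confidence when null values are allowed. We determine the approximability of these problems and their complexity at every fixed threshold. Throughout, $k$ is part of the input, the head of the rule is not prescribed, and one index is considered at a time.

On arbitrary databases with $m$ tuples, confidence has a polynomial-time approximation scheme, and a threshold $s<1$ can be decided in time $m^{1/(1-s)}$ times a polynomial. The $h$-laplace index has an approximation scheme on boolean databases and on databases without nulls. On arbitrary databases its best polynomial-time ratio is exactly $(h+1)/2$, unless P = NP. There, a fixed laplace threshold $p/q<1$ in lowest terms gives a problem in P if $ph-q\le 1$, and an NP-complete one otherwise. Support, and gain when its optimum is positive, can be approximated within $O(m)$, but not within $m^{1-\eta}$ for any $\eta>0$ unless P = NP.

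## 1 Introduction

Association rules [1, 14] are among the most familiar patterns extracted from databases. A rule says that the tuples meeting some conditions tend to meet a further one. For instance, a table of clinical records may suggest the rule

$$(age\in[60,75])\wedge(smoker=yes)\Rightarrow(pressure\notin[90,130]).$$

How well a rule agrees with the data is measured by an *index*, such as support, confidence, $\theta$-gain or $h$-laplace [3]. Real tables also have missing entries, or *nulls*, on which every condition fails. Market basket data is the special case in which each entry is either a fixed constant or a null.

Angiulli, Ianni and Palopoli [2] studied the following problem: given a database, an integer $k$ and a threshold $s$, is there a non-trivial rule with at least $k$ conditions and index at least $s$? Their main result is that the problem is NP-complete for all four indices, with or without nulls, except for confidence without nulls, which is in P. For support with nulls they also proved NP-completeness at each fixed $s\in(0,1)$. Their reductions for confidence and laplace, however, use thresholds that tend to 1. They leave open whether it is hard to find a rule of size $k$ with confidence 0.9, or a rule whose index is within one percent of the optimum.

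Several related lower bounds are known. Wijsen and Meersman [15] proved NP-completeness for quantitative rules under joint support and confidence thresholds. Gunopulos, Mannila and Saluja [11] proved it for frequent itemsets of a given size. Bessiere, Belaid and Lazaar [4] showed that finding a boolean rule with a *prescribed* item in the head is NP-complete already at confidence $1/2$. Maximizing support on boolean databases amounts to choosing $k$ sets with the largest intersection, a problem studied in [6, 12]. The variant in which one set is chosen from each of several collections is as hard to approximate as maximum clique [9, 13]. We know of no earlier approximation scheme for any of the NP-complete problems of [2].

In this paper we show that these problems, which are all equally hard to solve exactly, differ widely in approximability. Let $m$ be the number of tuples, and fix $h\ge2$ and $0<\theta<1$.

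- **Confidence.** On every database, a rule of confidence at least $\min\{\mathrm{OPT},1-\varepsilon\}$ can be found in time $m^{1/\varepsilon}$ times a polynomial. This is a polynomial-time approximation scheme (PTAS), and it is exact unless the optimum exceeds $1-\varepsilon$. Every fixed threshold gives a problem in P.
- **Laplace.** The same guarantee, with exponent $O(\varepsilon^{-1}\log(2/\varepsilon))$, holds on databases without nulls and on boolean databases. On arbitrary databases the ratio $(h+1)/2$ is achievable, and every smaller constant is NP-hard. On these databases a fixed threshold $p/q<1$ in lowest terms is polynomial if $ph-q\le1$, and NP-complete otherwise.
- **Support and gain.** The ratio $O(m)$ is achievable when the optimum is positive. The ratio $m^{1-\eta}$ is NP-hard even on three-valued databases without nulls. On the same databases the problem is NP-complete for every fixed support threshold in $(0,1)$ and every fixed gain threshold in $(0,1-\theta)$.

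The first two items are the main contribution. The lower bounds in the third are simple reductions in the spirit of [13], and they complete the classification.

The algorithms rest on one combinatorial fact. If no rule of size at least $k$ has confidence $1-\varepsilon$ or more, then each tuple supports at most $m^{1/\varepsilon}$ candidate bodies made of equalities, whatever $k$ and the number $n$ of attributes may be. A suitably ordered exhaustive search therefore either meets a very confident rule or soon runs out of candidates. That the absence of exact or nearly exact dependencies limits itemsets is a familiar theme in work on condensed representations [5, 7]. Here the usual argument, in which frequencies change geometrically along a chain, gives only the bound $n^{O(\varepsilon^{-1}\log m)}$. We obtain the polynomial bound from an entropy inequality.

The paper is organized as follows. Section 2 contains definitions and normal forms. Section 3 proves the results for arbitrary databases. Section 4 gives the approximation scheme for laplace, and Section 5 classifies the fixed threshold problems. Section 6 gives conditional lower bounds on the exponents in our running times. Section 7 summarizes the results.

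## 2 Preliminaries

We use the model of [2], writing $\bot$ for the null value.

**Definition 2.1** A *database* $T$ on a set $I$ of $n$ attributes is a multiset of $m$ tuples. Each attribute is *categorical*, with an explicitly given domain, or *numeric*. A tuple $t$ gives each attribute $A$ a value $t[A]$, which may be $\bot$. The database is *without nulls* if $\bot$ does not occur in it. It is *boolean* if each domain has a single value besides $\bot$. When we speak of *arbitrary* databases, nulls are allowed.

**Definition 2.2** An *atom* has the form $A=u$ or $A\ne u$, with $u\neq\bot$, if $A$ is categorical. It has the form $A\in[l,u]$ or $A\notin[l,u]$ if $A$ is numeric, and we again write $A=u$ and $A\neq u$ when $l=u$. A tuple with $t[A]=\bot$ satisfies no atom on $A$. A *condition* $C$ is a set of atoms on distinct attributes, read as a conjunction, and $T_C$ is the multiset of tuples satisfying it. An atom is *non-trivial* if some tuple of $T$ fails it.

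We identify two atoms on the same attribute if the same tuples satisfy them. Each attribute then has $O(m^2)$ atoms, and they can be listed in polynomial time.

**Definition 2.3** A *rule* $B\Rightarrow H$ consists of two nonempty conditions on disjoint sets of attributes, the *body* $B$ and the *head* $H$. Given $k$, the rule is *admissible* if its atoms are non-trivial and $|B|+|H|\ge k$. It *covers* the tuples of $T_{B\wedge H}$. Its *counts* are $a=|T_{B\wedge H}|$ and $b=|T_B|$, and its indices are

$$sup=\frac am,\qquad cnf=\frac ab,\qquad gain_\theta=\frac{a-\theta b}{m},\qquad laplace_h=\frac{a+1}{b+h}.$$

We put $cnf=0$ if $b=0$. The integer $h\ge2$ and the rational $\theta\in(0,1)$ are constants. We leave out $\theta=1$, for which gain is never positive.

**Definition 2.4** For an index $\rho$ and a rational $s\in(0,1]$, the problem $\langle I,T,\rho,k,s\rangle$ asks whether some admissible rule has index at least $s$. The problem MAX-$\rho$ asks, given $I$, $T$ and $k$, for an admissible rule of largest index. This largest value is denoted by OPT. An algorithm has *ratio* $\gamma$ if it returns an admissible rule of index at least $\mathrm{OPT}/\gamma$ whenever $\mathrm{OPT}>0$.

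Every rule has at least two atoms, so we assume $k\geq2$. Moving an atom from the head to the body preserves $a$ and does not increase $b$, so it decreases no index. Hence, as in [2], we only consider heads with one atom. We write *poly* for a polynomial in the input length whose degree is an absolute constant.

**Proposition 2.1** *In polynomial time one can decide whether an admissible rule exists and, if so, find an admissible rule $R_0$ with minimum $b$. For each index, $R_0$ is at least as good as every admissible rule with $a=0$.*

**Proof.** Let $I_0$ be the set of attributes that have a non-trivial atom. An admissible rule exists iff $|I_0|\ge k$. Try each $J\in I_0$ as the head attribute, with any non-trivial atom on it. To minimize $b$, we may let the body use all of $I_0-\{J\}$.

If one of these attributes has an atom that no tuple satisfies, we obtain $b=0$. Otherwise, each non-trivial body atom can be replaced by a non-trivial equality that implies it, so it suffices to consider bodies made of non-trivial equalities. Distinct bodies of this kind are satisfied by disjoint sets of tuples. List them, stopping after $m+1$. Either the list is complete, or it contains a body with $b=0$.

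The last assertion follows from the formulas for the indices. □

From now on we assume that an admissible rule exists. We also assume $m\ge 2$, since for $m=1$ every admissible rule has $a=0$ and $R_0$ is optimal.

**Definition 2.5** An admissible rule is *elementary* if its body consists of equalities and $a\geq1$.

The next proposition extends the averaging argument of [2, Lemma 3.1].

**Proposition 2.2**

1. *For each admissible rule with $a\geq1$, some elementary rule has confidence at least $a/b$.*
2. *Let $p,q$ be positive integers and let $\tau\le1$ be an integer. If some admissible rule satisfies $qa-pb\ge\tau$, then so does $R_0$ or an elementary rule.*

**Proof.** If $a=0$, part 2 holds with $R_0$. So let $B\Rightarrow H$ be admissible with $a\ge1$. Partition $T_B$ according to the values of the attributes of $B$. Each nonempty class is $T_{B_i}$ for a set $B_i$ of equalities. Each of these equalities implies an atom of $B$, and is therefore non-trivial. So the rules $B_i\Rightarrow H$ are admissible, and their counts satisfy $\sum a_i=a$ and $\sum b_i=b$.

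Some $i$ has $a_i/b_i\ge a/b>0$, which proves part 1. For part 2, if $qa_i-pb_i\le\tau-1\le0$ for all $i$, then summing gives $qa-pb\le\tau-1$. Hence some $i$ has $qa_i-pb_i\ge\tau$. If $a_i\geq1$, that rule is elementary. If $a_i=0$, then $R_0$ does at least as well. □

### 2.1 Complexity of CLIQUE

All our reductions start from a graph $G=(V,E)$ with $N$ vertices and clique number $\omega$. Deciding whether $\omega\ge\kappa$ is NP-complete, and it is W[1]-complete with parameter $\kappa$ [8]. We also use the following theorem of Håstad [10], in the derandomized form due to Zuckerman [16].

**Theorem 2.1** *For every $\delta>0$, it is NP-hard to distinguish graphs with $\omega\ge N^{1-\delta}$ from graphs with $\omega\le N^{\delta}$.*

## 3 General complexity results

The algorithms of this section work on arbitrary databases. We begin with the counting argument.

**Lemma 3.1** *Let $X$ be a set of size $K$, and let $D_1,\dots,D_m$ be subsets of $X$, not necessarily distinct, at least one of which is empty. Put $f(F)=|\{i: D_i\subseteq F\}|$. Let $1\le r\le K$ and $0<\varepsilon<1$. Suppose that*

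$$f(F-\{x\})\le(1-\varepsilon)f(F)\qquad\text{whenever } x\in F\subseteq X\text{ and }|F|\le r.$$

*Then $\sum_{j=0}^r\binom Kj\le m^{1/\varepsilon}$.*

**Proof.** Let $|F|=r$. Since $f(\emptyset)\ge1$, adding the elements of $F$ one at a time gives

$$f(F)\ge(1-\varepsilon)^{-r}\ge e^{\varepsilon r}.\tag{1}$$

Counting the pairs $(i,x)$ with $x\in D_i\subseteq F$ gives

$$\sum_{i:\,D_i\subseteq F}|D_i|=\sum_{x\in F}\bigl(f(F)-f(F-\{x\})\bigr)\ge\varepsilon r f(F).\tag{2}$$

Now choose $F$ uniformly among the $r$-subsets of $X$. Let $\pi_i=\Pr[D_i\subseteq F]$ and $Z=\sum_i\pi_i=\mathbf E f(F)$. Taking expectations in (1) and (2), we get

$$Z\ge e^{\varepsilon r},\qquad \sum_i\pi_i|D_i|\ge\varepsilon rZ.$$

If $\pi_i>0$, then $\pi_i=\prod_{0\le j<|D_i|}\frac{r-j}{K-j}\le(r/K)^{|D_i|}$. The numbers $\pi_i/Z$ form a probability distribution on at most $m$ points, so its entropy is at most $\ln m$. Summing over the indices with $\pi_i>0$,

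$$\ln m\ \ge\ \sum_i\frac{\pi_i}{Z}\ln\frac{Z}{\pi_i}\ \ge\ \ln Z+\ln\frac Kr\cdot\sum_i\frac{\pi_i}{Z}|D_i|\ \ge\ \varepsilon r\Bigl(1+\ln\frac Kr\Bigr).$$

Thus $(eK/r)^r\le m^{1/\varepsilon}$. The standard bound $\sum_{j\le r}\binom Kj\le(eK/r)^r$ completes the proof. □

**Remark.** The exponent is nearly sharp. If the $D_i$ are the empty set and the singletons, the hypothesis holds with $\varepsilon=1/(r+1)$. For fixed $r$, the sum is then $\Theta(m^{1/\varepsilon-1})$.

The procedure of Figure 1 turns the lemma into an algorithm. The order of its loops matters: it finishes all subsets of the first $j$ atoms before it removes the next atom.

```
procedure SCAN(X, ε)                     { X = {x_1, ..., x_K} }
begin
    r := K − k + 1;
    for j := 1 to K do
        for each F ⊆ {x_1, ..., x_j} with x_j ∈ F and |F| ≤ r do begin
            record the body X − F;
            for each x ∈ F do
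                if cnf(X − F ⇒ x) ≥ 1 − ε then return the rule X − F ⇒ x
        end;
    return the recorded bodies
end
```

Figure 1: The procedure of Lemma 3.2

**Lemma 3.2** *Let $0<\varepsilon<1$, and let $X$ be a condition with $K\ge k$ non-trivial atoms that is satisfied by some tuple. Then SCAN$(X,\varepsilon)$ runs in time $m^{1/\varepsilon}\cdot poly$. It returns either an admissible rule made of atoms of $X$ with confidence at least $1-\varepsilon$, or all proper subsets of $X$ of size at least $k-1$.*

**Proof.** The description of the output is immediate from the choice of $r$. It remains to bound the number of sets $F$ visited.

Let $j$ be the last round started, and let $X'=\{x_1,\dots,x_{j-1}\}$. Let $L$ be the number of subsets of $X'$ of size at most $r$. The earlier rounds visit at most $L$ sets in total. Round $j$ also visits at most $L$ sets, since $F\mapsto F-\{x_j\}$ is injective on them.

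If $j=1$, then $L=1$. Otherwise, consider the tuples satisfying $X-X'$, and for each such tuple $t$ let $D_t$ be the set of atoms of $X'$ that $t$ fails. One of these sets is empty. For $F\subseteq X'$ we have $f(F)=|T_{X-F}|$. So for $x\in F\subseteq X'$ with $|F|\le r$,

$$\frac{f(F-\{x\})}{f(F)}=cnf(X-F\Rightarrow x)<1-\varepsilon,$$

because the earlier rounds returned no rule. Lemma 3.1, applied to $X'$ and $\min\{r,j-1\}$, gives $L\le m^{1/\varepsilon}$. □

**Theorem 3.1** *Given $I$, $T$, $k$ and a rational $\varepsilon\in(0,1)$, in time $m^{1/\varepsilon}\cdot poly$ one can either find an admissible rule of confidence at least $1-\varepsilon$, or list all elementary rules.*

**Proof.** For a tuple $t$, let $X_t$ be the set of non-trivial equalities $A=t[A]$ with $t[A]\ne\bot$. Run SCAN$(X_t,\varepsilon)$ for every $t$ with $|X_t|\ge k$. If some call returns a rule, we are done.

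Otherwise, let $B\Rightarrow H$ be elementary, let $t$ be a tuple it covers, and let $J$ be its head attribute. Then $B\subseteq X_t$. The equality $J=t[J]$ implies $H$, so it is non-trivial and belongs to $X_t-B$. Hence $|X_t|\ge k$, and $B$ was recorded. We therefore obtain all elementary rules by pairing each recorded body with each non-trivial atom on another attribute, and keeping the rules with $a\geq1$. □

**Theorem 3.2** *On arbitrary databases, an admissible rule of confidence at least $\min\{\mathrm{OPT},1-\varepsilon\}$ can be found in time $m^{1/\varepsilon}\cdot poly$. In particular, MAX-$cnf$ has a PTAS, and for $s<1$ the problem $\langle I,T,cnf,k,s\rangle$ can be decided in time $m^{1/(1-s)}\cdot poly$.*

**Proof.** Apply Theorem 3.1. If it finds a rule, return that rule. Otherwise, return the best of $R_0$ and the elementary rules, which is optimal by Propositions 2.1 and 2.2(1). The result has confidence at least $(1-\varepsilon)\mathrm{OPT}$, since $\mathrm{OPT}\le1$. For the decision problem, take $\varepsilon=1-s$. □

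Support and gain lie at the other extreme. The following reduction will be used again in Sections 5 and 6.

**Lemma 3.3** *From a graph $G$ with $2\le\omega<N$, one can build in polynomial time an instance without nulls, with $m=N$ and three values per attribute, whose optima for support, gain and laplace are respectively*

$$\frac\omega N,\qquad\frac{(1-\theta)\omega}{N},\qquad\frac{\omega+1}{\omega+h}.$$

*The attributes may be taken all categorical or all numeric.*

**Proof.** There is a tuple $t_v$ for each vertex $v$. For each non-edge $\{u,v\}$ create two identical attributes, with value 0 on $t_u$, value 2 on $t_v$, and value 1 elsewhere. Put $k=n$.

An admissible rule has a non-trivial atom on every attribute. Suppose it covers both $t_u$ and $t_v$ for a non-edge $\{u,v\}$. Then the corresponding atoms reject the value 1, so $a=2$. In every other case the covered vertices form a clique. Thus $a\le\omega$. Together with $b\ge a$, this gives the three upper bounds.

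Conversely, let $Q$ be a maximum clique. For each non-edge, choose an endpoint $u\notin Q$ and put the atom $A\ne t_u[A]$ on both of its attributes. Let any one of these atoms be the head. Its twin is in the body, so $b=a\ge\omega$. □

**Theorem 3.3** *Let $\rho\in\{sup,gain_\theta\}$. On arbitrary databases, MAX-$\rho$ has a polynomial-time algorithm with ratio $O(m)$, which is exact when $\mathrm{OPT}\le0$. For every $\eta>0$, the ratio $m^{1-\eta}$ is NP-hard, even without nulls and with three values per attribute.*

**Proof.** (*Algorithm*) An admissible rule with $a\ge1$ exists iff $|X_t|\ge k$ for some $t$, and in that case one can be formed from $X_t$. It has ratio $m$ for support. If there is none, $R_0$ is optimal.

For gain, write $\theta=p/q$, so that $gain_\theta=(qa-pb)/(qm)$. Let $\tau^*$ be the maximum of $qa-pb$ over the admissible rules. Apply Theorem 3.1 with $\varepsilon=(1-\theta)/2$. If it finds a rule, that rule has confidence greater than $\theta$, so $qa-pb\ge1$. Otherwise, by Proposition 2.2(2), the best of $R_0$ and the elementary rules has $qa-pb\ge\min\{\tau^*,1\}$. So we obtain an optimal rule if $\tau^*\le0$, and a rule of gain at least $1/(qm)\ge \mathrm{OPT}/(qm)$ otherwise.

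(*Hardness*) Combine Lemma 3.3 with Theorem 2.1 for $\delta=\eta/3$. □

We now turn to laplace. In the next reduction every tuple with a null can only harm a rule, and each possible head attribute has its own copies of these tuples. The parameters $\alpha$ and $\beta$ will be needed in Section 5.

**Lemma 3.4** *Fix integers $1\le\alpha\le\beta$. From a graph $G$ one can build in polynomial time an instance with numeric attributes and entries in $\{0,1,\bot\}$ that has the following properties.*

1. *If $\omega\ge N^{3/4}$, then some admissible rule has $a=\alpha x$ and $b=(\beta+O(N^{-1/2}))x$, where $x=\binom\omega2$.*
2. *If $\omega\le N^{1/4}$, then every admissible rule has $a=\alpha x$ and $b\ge\beta x$ for some integer $x\ge0$. If $x\ge2$, then moreover $b\ge(\beta+h)x$.*

**Proof.** The attributes are $A_0$ and $A_v$ for $v\in V$, and $k=n=N+1$. For $P\subseteq V$, let $t_P$ have value 1 on $A_0$ and on the $A_v$ with $v\in P$, and value 0 elsewhere. For an attribute $J$, let $t_P^J$ be obtained from $t_P$ by setting $J$ to $\bot$. Put $W=h\lceil N^{1/4}\rceil$ and

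$$w(P)=\begin{cases}W&\text{if }|P|=1,\\ \beta-\alpha&\text{if $P$ is an edge},\\ hN^2&\text{if $|P|\in\{2,3\}$ and $P$ is not a clique},\\ 0&\text{otherwise.}\end{cases}$$

The database contains $\alpha$ copies of $t_P$ for each edge $P$. It also contains $w(P)$ copies of $t_P^J$ for each set $P$ and each attribute $J$. Every attribute contains a null, so all atoms are non-trivial.

(1) Let $Q$ be a maximum clique. Take the body with atoms $A_v\in[0,1]$ for $v\in Q$ and $A_v=0$ for $v\notin Q$, and the head $A_0=1$. The tuples satisfying the body are the copies of $t_P$ and $t_P^{A_0}$ with $P\subseteq Q$. Thus $a=\alpha x$ and $b=\beta x+W\omega$. Finally, $W\omega/x=2W/(\omega-1)=O(N^{-1/2})$.

(2) Take an admissible rule, with head attribute $J$. It uses every attribute, so it covers no tuple containing a null. Let $\mathcal P$ be the family of all $P\subseteq V$ such that the values of $t_P$ satisfy every atom of the rule. Either $\mathcal P$ is empty, or $\mathcal P=\{P: L\subseteq P\subseteq U\}$ for some sets $L\subseteq U$. Let $x$ be the number of edges in $\mathcal P$. Then $a=\alpha x$.

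For each $P\in\mathcal P$, the copies of $t_P^J$ satisfy the body and fail the head. Hence

$$b\ \ge\ \beta x+w',\qquad\text{where } w'=\sum_{P\in\mathcal P-E}w(P).$$

It remains to show that $w'\ge hx$ when $x\ge2$. Two distinct edges then contain $L$, so $|L|\le1$. If $\mathcal P$ contains a non-clique of size 2 or 3, then $w'\ge hN^2\ge hx$. Suppose it does not, and note that $W\ge h\omega$.

(*Case* $L=\emptyset$) The set $U$ is a clique, so $x\le\omega|U|$. Its singletons give $w'\ge W|U|\ge hx$.

(*Case* $L=\{v\}$) The vertex $v$ has exactly $x$ neighbors in $U$. For any two of them, $u$ and $u'$, the set $\{v,u,u'\}$ is in $\mathcal P$ and is therefore a clique. So $x\le\omega$, and the singleton $\{v\}$ gives $w'\ge W\ge hx$. □

The construction also works for categorical attributes with domain $\{0,1,2,\bot\}$, with $A_v\neq2$ in place of $A_v\in[0,1]$.

**Theorem 3.4** *On arbitrary databases, MAX-$laplace_h$ has a polynomial-time algorithm with ratio $(h+1)/2$. Every smaller constant ratio is NP-hard, even if all entries are in $\{0,1,\bot\}$.*

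**Proof.** (*Algorithm*) We use the equivalence

$$laplace_h\ge p/q\iff qa-pb\ge ph-q.\tag{3}$$

Apply Theorem 3.1 with $\varepsilon=1/5$. Suppose it finds a rule, so that $a\ge1$ and $b\le5a/4$. If $a=1$, then $b=1$ and the index is $2/(h+1)$. If $a\ge2$, then

$$(h+1)(a+1)-2(b+h)\ \ge\ a\bigl(h-\tfrac32\bigr)-h+1\ \ge\ h-2\ \ge\ 0,$$

so the index is again at least $2/(h+1)$. Since $\mathrm{OPT}<1$, this rule suffices.

Otherwise, return the best of $R_0$ and the elementary rules. Let $\lambda=\mathrm{OPT}$. If $\lambda\le1/h$, write $\lambda=p/q$. Then $ph-q\le0$, and the returned rule is optimal by (3) and Proposition 2.2(2).

If $\lambda>1/h$, an optimal rule has $a\geq1$. It also has $a/b\ge\lambda$, because $(a+1)/(b+h)$ lies between $a/b$ and $1/h$. By Proposition 2.2(1), some elementary rule has counts $a'\ge1$ and $b'\le a'/\lambda$. Its index is at least

$$\frac{a'+1}{a'/\lambda+h}\ \ge\ \lambda\,\frac{a'+1}{a'+h}\ \ge\ \frac{2\lambda}{h+1}.$$

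(*Hardness*) Use Lemma 3.4 with $\alpha=\beta=1$. If $\omega\ge N^{3/4}$, then $\mathrm{OPT}=1-o(1)$. Let $\omega\le N^{1/4}$. A rule with $x\le1$ has index at most $2/(h+1)$. A rule with $x\ge2$ has index at most $(x+1)/(hx+h)=1/h\le2/(h+1)$. The result follows from Theorem 2.1. □

## 4 Databases without nulls and boolean databases

The reduction of Lemma 3.4 uses attributes that contain both a null and two other values. Without such attributes, laplace becomes easy to approximate.

**Definition 4.1** A database is *plain* if each attribute that contains a null takes at most one other value in it.

Databases without nulls and boolean databases are plain.

Splitting a body into equalities may lower laplace, since it reduces $a$. So elementary rules no longer suffice. Instead, we guess a few tuples that the rule must cover. There may still be exponentially many ways of choosing atoms that these tuples satisfy, but in that case we can find a very confident rule.

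**Lemma 4.1** *Let $T$ be plain, let $S$ be a nonempty submultiset of $T$, and let $c\ge2$ be an integer. Call a rule strong if $b-a\le a/c$. In time $m^{O(c\log c)}\cdot poly$ one can either find a strong admissible rule covering $S$, or list all admissible rules covering $S$.*

**Proof.** For a rule covering $S$, being strong is the same as having confidence at least $1-1/(c+1)$. For an attribute $A$, let $\mathcal C_A$ be the set of non-trivial atoms on $A$ that all tuples of $S$ satisfy. Let $I_S=\{A:\mathcal C_A\ne\emptyset\}$. If $|I_S|<k$, return the empty list.

For an attribute $A$ without nulls, let $U_A$ be the set of its values that occur in $T$ but not in $S$. An atom of $\mathcal C_A$ is determined by the nonempty subset of $U_A$ that it rejects. Moreover, $(A\ne u)\in\mathcal C_A$ for each $u\in U_A$. Call $A$ *flexible* if it has no nulls and $|U_A|\ge2$.

If $A$ is not flexible, then $|\mathcal C_A|\le1$. For attributes with nulls, this is where we use that $T$ is plain. If $A$ is flexible, then $|\mathcal C_A|\le|U_A|^2$. Indeed, a categorical atom rejects either one element of $U_A$ or all of them. A numeric atom rejects an interval of $U_A$ or the complement of one, and there are $|U_A|(|U_A|-1)+1$ nonempty sets of this kind.

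(*Case a*) Some flexible attribute $A$ has $|U_A|\ge c+1$. Form a body $B$ by choosing one atom from $\mathcal C_{A'}$ for each $A'\in I_S-\{A\}$. Some $u\in U_A$ occurs in at most $|T_B|/(c+1)$ tuples of $T_B$. The rule $B\Rightarrow(A\ne u)$ is admissible and strong, and it covers $S$.

(*Case b*) There are at least $y=\lceil c\log_2m\rceil$ flexible attributes. Select $y$ of them, $A_1,\dots,A_y$, and distinct values $u_j^0,u_j^1\in U_{A_j}$ for each $j$. Form a condition $C$ by choosing one atom from $\mathcal C_A$ for every other $A\in I_S$. For $z\in\{0,1\}^y$, let

$$C_z=C\wedge\bigwedge_{j=1}^y\bigl(A_j\ne u_j^{z_j}\bigr).$$

Let $a(z)=|T_{C_z}|$. Let $d_j(z)$ be the number of tuples that fail the atom on $A_j$ and satisfy the rest of $C_z$.

For $t\in T_C$, let $w_t$ be the number of indices $j$ with $t[A_j]\in\{u_j^0,u_j^1\}$. For uniformly random $z$, the tuple $t$ satisfies $C_z$ with probability $2^{-w_t}$. It fails exactly one atom with probability $w_t2^{-w_t}$. Put $Z=\sum_{t\in T_C}2^{-w_t}=\mathbf E\,a(z)$. The tuples of $S$ have $w_t=0$, so $Z\ge1$. The distribution $(2^{-w_t}/Z)_{t\in T_C}$ has entropy at most $\log_2m$, that is,

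$$\log_2m\ \ge\ \log_2Z+\frac1Z\sum_{t\in T_C}w_t2^{-w_t}.$$

Therefore $\mathbf E\sum_jd_j(z)\le\log_2m\cdot\mathbf E\,a(z)$. It follows that some $z$ and $j$ satisfy

$$d_j(z)\le\frac{\log_2m}{y}\,a(z)\le\frac{a(z)}c.$$

Take the atom on $A_j$ as the head and the rest of $C_z$ as the body. This rule is admissible and strong, and it covers $S$. We find it by trying all $y2^y\le2ym^c$ pairs $(z,j)$.

(*Case c*) Neither case applies. Then there are fewer than $c\log_2m$ flexible attributes, each with $|\mathcal C_A|\le c^2$. So there are at most

$$c^{2c\log_2m}=m^{2c\log_2c}$$

conditions $X$ consisting of one atom of $\mathcal C_A$ for each $A\in I_S$. Run SCAN$(X,1/(c+1))$ on each of them. A returned rule is admissible and strong, and it covers $S$.

Suppose no rule is returned. The atoms of any admissible rule covering $S$ are contained in some $X$, so its body was recorded. We list all these rules by trying every head with each recorded body. Lemma 3.2 gives the time bound. □

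**Theorem 4.1** *Let $0<\varepsilon<1$ and $c=\lceil h/\varepsilon\rceil$. On plain databases, an admissible rule with $laplace_h\ge\min\{\mathrm{OPT},1-\varepsilon\}$ can be found in time $m^{O(c\log c)}\cdot poly$. In particular, MAX-$laplace_h$ has a PTAS on databases without nulls and on boolean databases.*

**Proof.** Apply Lemma 4.1 to every submultiset $S$ of $T$ with $1\le|S|\le c$. Return the best of $R_0$ and all the rules obtained.

Let $R^*$ be an optimal rule, covering $a^*$ tuples. If $a^*=0$, then $R_0$ is optimal. Otherwise, let $S$ consist of $\min\{a^*,c\}$ of the tuples that $R^*$ covers. For this $S$, either $R^*$ is listed and we are done, or we obtain a strong rule with counts $a\ge|S|$ and $b\le a+a/c$.

If $a\ge c$, then

$$1-\frac{a+1}{b+h}=\frac{b-a+h-1}{b+h}\le\frac{a/c+h-1}{a}\le\frac hc\le\varepsilon.$$

If $a<c$, then $b=a$ by integrality. Also $|S|<c$, so $a^*=|S|\le a$. The index of the strong rule is then

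$$\frac{a+1}{a+h}\ge\frac{a^*+1}{a^*+h}\ge\mathrm{OPT}.\qquad\square$$

## 5 Fixed threshold complexity

In this section $s$ is a rational constant, while $I$, $T$ and $k$ remain part of the input. All the problems are in NP, with the rule as certificate.

**Theorem 5.1** *For every fixed $s\in(0,1]$, the problem $\langle I,T,cnf,k,s\rangle$ is in P on arbitrary databases, and $\langle I,T,laplace_h,k,s\rangle$ is in P on plain databases.*

**Proof.** For $s<1$, use Theorems 3.2 and 4.1 with $\varepsilon=1-s$.

Let $s=1$. No rule has laplace 1. If an admissible rule has confidence 1, then so does an elementary rule $B\Rightarrow H$. Let $t$ be a tuple it covers. Enlarge $B$ to the set of all atoms of $X_t$ that are not on the head attribute. The confidence remains 1. So it suffices to test one rule for each pair $(t,H)$. □

**Theorem 5.2** *Let $s=p/q\in(0,1)$ be fixed and in lowest terms. On arbitrary databases, $\langle I,T,laplace_h,k,s\rangle$ is in P if $ph-q\le1$, and NP-complete if $ph-q\ge2$.*

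**Proof.** Put $\tau=ph-q$. By (3), the question is whether some admissible rule has $qa-pb\ge\tau$.

(*Algorithm*) Let $\tau\le1$. Apply Theorem 3.1 with $\varepsilon=(1-s)/2$. If it finds a rule, that rule has confidence greater than $p/q$, so $qa-pb\ge1\ge\tau$. Otherwise, by Proposition 2.2(2), it suffices to test $R_0$ and the elementary rules.

(*Hardness*) Let $\tau\ge2$. Choose $\alpha\ge1$ with $q\alpha\equiv1\pmod p$, and put $\beta=(q\alpha-1)/p$. Then $q\alpha-p\beta=1$. Also $\beta\ge\alpha$, because $(q-p)\alpha\geq1$. Apply Lemma 3.4.

If $\omega\ge N^{3/4}$, some admissible rule has $qa-pb=(1-o(1))\binom\omega2$, which is at least $\tau$ for large $N$. Let $\omega\le N^{1/4}$. A rule with $x\le1$ has $qa-pb\le x<\tau$, and a rule with $x\ge2$ has $qa-pb\le x-phx<0$. Theorem 2.1 completes the proof. □

**Remark.** The complexity is not monotone in $s$. For $h=2$, the thresholds $3/5$ and $2/3$ are polynomial, whereas $5/8$ and $3/4$ are NP-complete.

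The last theorem of this section extends [2, Theorem 6.1] to gain and to databases without nulls.

**Theorem 5.3** *The problem $\langle I,T,sup,k,s\rangle$ is NP-complete for each fixed $s\in(0,1)$, and $\langle I,T,gain_\theta,k,s\rangle$ is NP-complete for each fixed $s\in(0,1-\theta)$. This holds even without nulls and with three values per attribute. For larger $s$ there are no YES instances.*

**Proof.** An admissible rule has $a<m$ and $b\ge a$, which gives the last assertion. For the rest, by Lemma 3.3 it suffices to show that deciding $\omega\ge\sigma N$ is NP-hard for each fixed rational $\sigma\in(0,1)$, on graphs with $2\le\omega<N$.

Take an instance $(G,\kappa)$ of CLIQUE with at least one edge and with $\kappa\le N$. Add isolated vertices, at least one, until the number $N$ of vertices satisfies $\kappa\le\sigma N$. Let $i\ge0$ be the least integer with $\kappa+i\ge\sigma(N+i)$. Then $i=O(N)$ and $\kappa+i-1<\sigma(N+i)$. Add $i$ vertices adjacent to all other vertices. The new clique number is $\omega+i$, and it is at least $\sigma(N+i)$ iff $\omega\ge\kappa$. □

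## 6 Further complexity results

The exponents in Theorems 3.2 and 4.1 grow as the threshold approaches 1. We show that this growth is necessary unless CLIQUE has much faster algorithms than those known. The reduction for confidence refines that of [2, Theorem 3.4], in which $1/(1-s)$ is quadratic in the clique size.

**Theorem 6.1** *Consider confidence on boolean databases, or laplace on databases without nulls. Let $M$ be the input length, and let $g$ be any computable function.*

1. *Put $\ell=1/(1-s)$. An algorithm deciding $\langle I,T,\rho,k,s\rangle$ for $s<1$ in time $g(\ell)M^{o(\ell)}$ would decide $\omega\ge\kappa$ in time $g'(\kappa)N^{o(\kappa)}$ for some computable $g'$.*
2. *No approximation scheme runs in time $g(1/\varepsilon)M^{O(1)}$, unless FPT = W[1].*

**Proof.** Let $2\le\kappa<N$. For each index we build an instance of size $N^{O(1)}$ and numbers $s'<s$ that depend only on $\kappa$ and $h$, with $1/(1-s)=\Theta(\kappa)$. The instance will have $\mathrm{OPT}\ge s$ if $\omega\ge\kappa$, and $\mathrm{OPT}\le s'$ otherwise. Both parts follow, the second by taking $\varepsilon=(1-s'/s)/2$.

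For laplace we may assume $2\le\omega<N$. Use Lemma 3.3, with $s=(\kappa+1)/(\kappa+h)$ and $s'=\kappa/(\kappa+h-1)$.

For confidence, take $V\cup\{0\}$ as the set of boolean attributes, and put $k=N+1-\kappa$. We describe a tuple by its set of null attributes. The database contains:

- one copy of $\{0\}$;
- two copies of $\{v\}$ for each $v\in V$;
- $\kappa$ copies of $\{u,v,j\}$ for each non-edge $\{u,v\}$ and each attribute $j\notin\{u,v\}$.

All atoms are non-trivial. In a rule of positive confidence, each atom says that its attribute is not null. Such a rule is determined by the set $F$ of omitted attributes, where $|F|\le\kappa$, and by its head attribute $j\notin F$. Here $a$ counts the null sets contained in $F$. The number $d=b-a\geq1$ counts the null sets that contain $j$ and are contained in $F\cup\{j\}$. There are three cases.

- If $F$ contains $x\ge1$ non-edges, then $a\le2\kappa+\kappa x(\kappa-2)\le\kappa^2x$ and $d\ge\kappa x$. So $a/d\le\kappa$.
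- If $F$ contains no non-edge and $j\in V$, then $a\le2\kappa$ and $d\ge2$. Again $a/d\le\kappa$.
- If $F$ contains no non-edge and $j=0$, then $F$ is a clique, $a=2|F|$ and $d=1$.

Hence $a/d=2\kappa$ is attained if $\omega\ge\kappa$, and otherwise $a/d\le2\kappa-2$ for every admissible rule. Take $s=2\kappa/(2\kappa+1)$ and $s'=(2\kappa-2)/(2\kappa-1)$. □

Thus, for the decision problem, the exponent $1/(1-s)$ in Theorem 3.2 is optimal up to a constant factor, unless CLIQUE can be decided in time $g'(\kappa)N^{o(\kappa)}$.

## 7 Conclusions

We have refined the NP-completeness results of [2] into a classification by approximation ratio and by fixed threshold, shown in Figure 2. Confidence is hard only for thresholds tending to 1. The same holds for laplace on boolean databases and on databases without nulls. Once an attribute may contain a null and two other values, laplace has the exact approximation threshold $(h+1)/2$. Support and gain are essentially as hard to approximate as CLIQUE.

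Some questions are not settled here. The exponent in Theorem 4.1 exceeds the lower bound of Theorem 6.1 by a logarithmic factor. Our inapproximability result for support and gain uses three-valued attributes, and makes no claim about boolean databases. It would also be interesting to know whether Lemma 3.1 is useful for indices such as lift or conviction, which depend on the frequency of the head.

| $\rho$ | Database type | Approximation | Fixed threshold $s$ | Reference |
|---|---|---|---|---|
| $cnf$ | no nulls | exact, in P | P | [2] |
| $cnf$ | arbitrary | PTAS | P | Th. 3.2, 5.1 |
| $laplace_h$ | no nulls, or boolean | PTAS | P | Th. 4.1, 5.1 |
| $laplace_h$ | arbitrary | $(h+1)/2$; any smaller constant is NP-hard | for $s=p/q<1$ in lowest terms: P if $ph-q\le1$, NP-complete otherwise | Th. 3.4, 5.2 |
| $sup$ | no nulls, or arbitrary | $m$; $m^{1-\eta}$ is NP-hard | NP-complete for $s<1$ | Th. 3.3, 5.3 |
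| $gain_\theta$ | no nulls, or arbitrary | $O(m)$ if $\mathrm{OPT}>0$; $m^{1-\eta}$ is NP-hard | NP-complete for $s<1-\theta$ | Th. 3.3, 5.3 |

Figure 2: Approximability and fixed threshold complexity of rule induction
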